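# Distributed Learning of a Common Index with Machine-Specific Links and Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A divide-and-conquer estimator of the index in a single-index model never pools the local link functions, so it remains meaningful when the machines share nothing but the index. We ask how small the machines can then be. Each of $s$ machines holds $n$ records and has its own $p$-smooth link and its own $q$-smooth covariate density, with $q\ge p>2$. With three records per machine the index cannot be estimated consistently, however many machines there are. With four or more, we show that the minimax rate under differential privacy is
$$(sn)^{-1/2}+(sn^2\varepsilon^2)^{-1/2}+(sn^2)^{-\frac{p+q}{2p+2q+1}}+(sn^4\varepsilon^2)^{-\frac{p+q}{2p+2q+2}}.$$
There are no logarithmic gaps, and the lower bound allows arbitrary interaction. For $q=p$ and $N=sn$, the rate $N^{-1/2}$ is attainable exactly when $n\gtrsim N^{1/(4p)}$ and $n\varepsilon^2\gtrsim1$. Above these thresholds we construct a private, asymptotically normal estimator. For identical machines its limit is that of the full-sample estimator.

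*Key words and phrases:* Differential privacy; Distributed learning; Incidental parameters; Minimax rate; Single-index model

## 1. Introduction

The single-index model (SIM) separates a regression function into a direction, which ranks the covariate profiles, and a link, which converts that ranking into a response. When data come from many institutions, a shared direction is often more plausible than a shared link. Hospitals may order patients by the same risk score while treating different populations with different success.

Wang, Zhang and Liang (in press), hereafter WZL, study the SIM when $N=sn$ identically distributed records are spread over $s$ machines. They fit a spline model on each machine, average the local indices, and establish asymptotic normality when $n\gg N^{5/8}$. They also give a differentially private (DP) algorithm with a stationarity guarantee. Their index estimator does not combine the fitted links. Moreover, the machines in their application are airlines, which need not share a link or a covariate distribution. This suggests the question of the present paper: *if the machines have only the index in common, how accurately can it be learned, and how many records must each machine hold?*

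This is an incidental parameter problem (Neyman and Scott, 1948) in which every machine brings two unknown functions. The closest work is Chen, Gao and Li (2013), who treat unit-specific links in panel data and derive a limit distribution as both panel dimensions diverge. Xu, Zhu and Fan (2022) aggregate inverse regression estimates over heterogeneous machines, an approach that relies on a linearity condition for the covariates. Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for shared subspaces and allow task-specific links under an alignment condition. For finite-dimensional local parameters, Gu and Chen (2023) permit $s=o(N^{2/3})$ after bias correction, and Bonhomme, Jochmans and Weidner (2026) permit $s$ to grow as any power of $n$ in likelihood models. To our knowledge, the minimax rate with machine-specific links and smooth machine-specific designs has not been published, even without privacy.

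We protect each record against everyone outside its own machine. Cai, Chakraborty and Vuursteen (2024) find the cost of this constraint for a regression function common to all machines. In our problem the functions cannot be pooled, and the information on the index is carried by pairs of records held by one machine. This leads to a different cost.

### 1.1 Our contributions

- We prove that four records per machine are necessary and sufficient for consistent estimation of the index with bounded responses.

- We determine the minimax rate up to constants for all $s\ge1$, $n\ge4$ and $\varepsilon\le1$, and also without privacy. The algorithm uses pure DP and $O(\log N)$ rounds of messages of fixed dimension. The lower bound covers fully interactive $(\varepsilon,\delta)$-DP protocols.

- When link and design are equally smooth, as in WZL, we prove asymptotic normality for $n\gg N^{1/(4p)}$, and this exponent is optimal. It is below $1/8$, compared with $5/8$ for their one-shot average, although our estimator is private and our machines are heterogeneous.

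### 1.2 Organization

Section 2 gives the model, the impossibility result and the local statistics. Section 3 contains the private algorithm, the lower bound and the limit theorem. Section 4 discusses the scope of the results. All proofs are in the Appendix.

### 1.3 Notation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, where $d\ge2$ is fixed. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{(p)}$ for the Hölder norm of order $p$. The projection onto the centered ball of radius $R$ is $\Pi_R$, the Moore–Penrose inverse of $A$ is $A^+$, and $x^{\otimes2}=xx^\top$. An index is determined only up to sign, so the loss is based on $\operatorname{dist}(a,a')=\min(\|a-a'\|,\|a+a'\|)$. Constants $c,C$ depend only on $d,p,q,L$ and the fixed kernels below. Subscripts show further dependence.

## 2. Distributed Estimation with Machine-Specific Links

### 2.1 Heterogeneous single-index model

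The machines are independent. Machine $j$ holds $n$ i.i.d. records with
$$Y_{ji}=f_j(\alpha_0^\top X_{ji})+e_{ji},\qquad E(e_{ji}\mid X_{ji})=0,\qquad X_{ji}\sim g_j, \tag{2.1}$$
where $\|\alpha_0\|=1$. The links $f_j$, the densities $g_j$ and the error laws are unknown and may vary freely with $j$.

### 2.2 Assumptions

Fix $q\ge p>2$ and a sufficiently large constant $L$, and put $\gamma=p+q$. For every $j$ we assume:

(A1) $\|f_j\|_{(p)}\le L$ on $[-1,1]$, and $\int_{-1/2}^{1/2}f_j'(t)^2dt\ge1/L$.

(A2) $g_j$ is a density on $\mathbb B$ with $\|g_j\|_{(q)}\le L$ and $g_j\ge1/L$.

(A3) $|Y_{ji}|\le1$.

Let $\mathcal P$ be the resulting class of distributions. Condition (A1) excludes constant links but does not require monotonicity. The choice $q=p$ gives the smoothness orders of WZL. Theorems 2 and 3 also hold when (A3) is replaced by

(A3′) $e_{ji}\sim\mathcal N(0,1)$, independently of $X_{ji}$.

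### 2.3 Three records are not enough

**Theorem 1.** *Under (A1)–(A3), let $n\le3$. For every $s$ and every estimator with access to all the data,*
$$\sup_{\mathcal P}E\operatorname{dist}^2(\hat\alpha,\alpha_0)\ge1/2 .$$

The proof, in Appendix A.1, constructs two populations of machines with orthogonal indices that produce exactly the same data distribution. Their links are analytic and strictly monotone, and their densities are polynomials.

### 2.4 Statistics based on each machine

We drop the subscript $j$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $\|x\|\le3/4$ and vanishes for $\|x\|\ge R_\chi$, where $R_\chi<1$. Put $\bar g=\chi g$ and $\chi_i=\chi(X_i)$.

The first statistic gives a rough gradient from two records. Let $\kappa$ be a smooth density on $\mathbb R^d$ supported in $\mathbb B$, let $\kappa_b=b^{-d}\kappa(\cdot/b)$, and define
$$V_{ii'}(x)=\chi_i\chi_{i'}(Y_i-Y_{i'})\,\nabla\kappa_b(x-X_i)\,\kappa_b(x-X_{i'}).$$
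With $\mu(x)=f(\alpha_0^\top x)$, its mean is $\{\kappa_b*\nabla(\bar g\mu)\}(\kappa_b*\bar g)-(\kappa_b*\nabla\bar g)\{\kappa_b*(\bar g\mu)\}$. All four smoothed functions are Lipschitz, so uniformly in $x$,
$$EV_{ii'}(x)=\bar g(x)^2f'(\alpha_0^\top x)\,\alpha_0+O(b). \tag{2.2}$$
Four records therefore give a matrix whose mean does not cancel across machines:
$$M=\int V_{12}(x)V_{34}(x)^\top dx,\qquad EM=\Big\{\int\bar g(x)^4f'(\alpha_0^\top x)^2dx\Big\}\alpha_0^{\otimes2}+O(b). \tag{2.3}$$
This combines the density weighting of Powell, Stock and Stoker (1989) with the outer product of gradients of Xia et al. (2002).

The second statistic refines a candidate unit vector $a$. Let $\phi$ be a bounded even kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Put $\phi_h=h^{-1}\phi(\cdot/h)$. Given $m\ge2$ records, let $U_i=a^\top X_i$ and $k_t=\#\{i:|U_i-t|\le h\}$. For a weight $w$ on $[-1,1]$ and an integer $K\ge2$, define
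$$\Psi(a,w)=\sum_{i<i'}\frac{\chi_i\chi_{i'}(X_i-X_{i'})(Y_i-Y_{i'})}{m(m-1)}\int w(t)\phi_h(U_i-t)\phi_h(U_{i'}-t)1\{k_t\le K\}\,dt. \tag{2.4}$$

Differencing records with nearly equal indices is a classical device (Ahn and Powell, 1993). The factor $1\{k_t\le K\}$ limits the influence of one record. Because it discards crowded *windows*, its only effect on the mean is to multiply $w$ by the smooth function
$$\omega(t)=P\{\mathrm{Bin}(m-2,\pi(t))\le K-2\},\qquad \pi(t)=P(|a^\top X-t|\le h).$$
The cancellation provided by the high-order kernel is thus preserved. Define
$$Q(t)=\frac12\iint_{a^\top x=a^\top x'=t}(x-x')^{\otimes2}\bar g(x)\bar g(x'),\qquad H(a,w)=\int w\,\omega f'Q\,dt .$$

**Lemma 1.** *Assume (A1)–(A3), $mh\le\lambda$ and $h\le(1-R_\chi)/4$, and put $v=\alpha_0-a$. With constants that may also depend on $\lambda$, $K$ and $\chi$:*

*(i) $\|\Psi\|\le C\|w\|_\infty/(mh)$, and replacing one record changes $\Psi$ by at most $C\|w\|_\infty/(m^2h)$;*

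*(ii) $E\|\Psi-E\Psi\|^2\le C\|w\|_\infty^2/(m^2h)$;*

*(iii) $\|E\Psi-H(a,w)v\|\le C\|w\|_{(q)}h^{\gamma}+C\|w\|_\infty\|v\|(\|v\|+h)$.*

See Appendix A.2 for the proof. The two smoothness orders add in (iii), as they do for quadratic and bilinear functionals (Bickel and Ritov, 1988; Robins et al., 2009). No consistent estimate of $f$ or $g$ is needed.

## 3. Estimation with Differential Privacy

### 3.1 Private protocols

A protocol has finitely many rounds. In each round, machines publish messages computed from their own records, their own randomness, and everything published so far, including any public randomness. The estimator is a function of the complete transcript.

**Definition 1** (Dwork et al., 2006). A protocol is $(\varepsilon,\delta)$-DP if, for all events $S$ and all datasets $D,D'$ that differ in one record,
$$P(\text{transcript}\in S\mid D)\le e^\varepsilon P(\text{transcript}\in S\mid D')+\delta .$$

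We take $\varepsilon\in(0,1]\cup\{\infty\}$, where $\varepsilon=\infty$ means that there is no constraint. To *privatize* a statistic is to add independent Laplace noise to each coordinate, with scale equal to a bound on its $\ell_1$-sensitivity divided by $\varepsilon$. The result is $(\varepsilon,0)$-DP. Define
$$r(s,n,\varepsilon)=(sn)^{-1/2}+(sn^2\varepsilon^2)^{-1/2}+(sn^2)^{-\frac{\gamma}{2\gamma+1}}+(sn^4\varepsilon^2)^{-\frac{\gamma}{2\gamma+2}}. \tag{3.1}$$

### 3.2 A differentially private algorithm for the index

Every round uses fresh records. Let $\varrho_0=1/4$ and $\varrho_l=1/\{4(T+1-l)^2\}$ for $1\le l\le T$. These shares sum to less than one.

- If $s\ge n$, round $l$ uses $s_l=\lfloor\varrho_ls\rfloor$ new machines, with $n_l=n$ records each.
- If $s<n$, it uses all $s_l=s$ machines, with $n_l=\lfloor\varrho_ln\rfloor$ new records each.

**Algorithm 1.** *Input:* bandwidth $b$, step size $\eta$, number of rounds $T$.

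1. In round 0, each active machine averages $M$ over $\lfloor n_0/4\rfloor$ disjoint quadruples and sends the privatized result.
2. The server takes a leading eigenvector of the symmetrized average as the first coordinate axis. In these coordinates let $\alpha(\tau)=(\sqrt{1-\|\tau\|^2},\tau^\top)^\top$ and $\tau^{(0)}=0$.
3. For $l=1,\dots,T$:
   - Set $a=\alpha(\tau^{(l-1)})$, $m=\lfloor n_l/2\rfloor$, $K=2$ and $h=\min\{b/m,\ r(s_l,n_l,\varepsilon)^{1/\gamma}\}$.
   - Each active machine forms $\hat w(t)$ by averaging $a^\top V_{ii'}(ta)$ over $\lfloor m/2\rfloor$ disjoint pairs. It computes $\Psi(a,\hat w)$ from $m$ other records and sends the privatized result.
   - The server computes the average $\bar Z$ and sets $\tau^{(l)}=\Pi_{\sqrt b}(\tau^{(l-1)}+\eta\bar Z_{-1})$, where $\bar Z_{-1}$ omits the first coordinate.

*Output:* $\hat\alpha=\alpha(\tau^{(T)})$. If some $s_l<1$ or $n_l<4$, output a fixed unit vector instead.

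**Theorem 2.** *Assume (A1), (A2) and either (A3) or (A3′). In the latter case, first replace each response by $\Pi_1(Y_{ji})$. There are constants $b,\eta,C_0$ such that Algorithm 1 with $T=\lceil C_0\log N\rceil$ is $(\varepsilon,0)$-DP and, for all $s\ge1$ and $n\ge4$,*
$$\sup_{\mathcal P}E\operatorname{dist}^2(\hat\alpha,\alpha_0)\le C\min\{1,r(s,n,\varepsilon)^2\}.$$

The proof is in Appendix A.3. When $n=4$, a machine uses one pair to guess the slope of its link and the other pair to correct the direction. Each guess is poor, but its mean has the right sign, and this is enough for the iteration to contract.

### 3.3 Optimality

**Theorem 3.** *Assume (A1), (A2) and either (A3) or (A3′). Let $s,n\ge1$ and $\delta\le\varepsilon/\sqrt s$. Every $(\varepsilon,\delta)$-DP protocol satisfies*
$$\sup_{\mathcal P}E\operatorname{dist}^2(\hat\alpha,\alpha_0)\ge c\min\{1,r(s,n,\varepsilon)^2\}.$$

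Appendix A.4 gives the proof. The customary choice $\delta=1/N$ is covered whenever $r\le1$.

**Corollary 1.** *For $n\ge4$ and $\delta\le\varepsilon/\sqrt s$, the rate $N^{-1/2}$ is attainable if and only if $n\gtrsim N^{1/(2\gamma)}$ and $n\varepsilon^2\gtrsim1$.*

Indeed, these conditions say that the third and second terms of (3.1) are $O(N^{-1/2})$. Together they give $sn^4\varepsilon^2\gtrsim N^{1+1/\gamma}$, which controls the fourth term. Table 1 displays the regimes.

**Table 1:** Minimax rates for $q=p$ and $n\ge4$.

| Number of machines | No privacy | $\varepsilon=1$ |
|---|---|---|
| $s\le n^{4p-1}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $n^{4p-1}\le s\le n^{8p}$ | $(sn^2)^{-2p/(4p+1)}$ | $(sn^2)^{-2p/(4p+1)}$ |
| $s\ge n^{8p}$ | $(sn^2)^{-2p/(4p+1)}$ | $(sn^4)^{-p/(2p+1)}$ |

**Remark 1.** In the proof of Theorem 3, every link is uniformly within $O(n^{-p})$ of one linear function, and every design is within $O(n^{-q})$ of the uniform density. Very slight heterogeneity therefore already rules out the parametric rate when $n\ll N^{1/(2\gamma)}$.

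### 3.4 Asymptotic normality

Let $\tilde X_{ji}=X_{ji}-E(X_{ji}\mid\alpha_0^\top X_{ji})$ and $S_{ji}=f_j'(\alpha_0^\top X_{ji})\tilde X_{ji}$, and put
$$\bar A=\frac1s\sum_jES_{j1}^{\otimes2},\qquad \bar\Sigma=\frac1s\sum_jE(e_{j1}S_{j1})^{\otimes2}.$$
By (A1) and (A2), $\bar A\alpha_0=0$ and the other $d-1$ eigenvalues of $\bar A$ are at least $c$.

**Theorem 4.** *Assume (A1)–(A3), $N\to\infty$, $n\gg N^{1/(2\gamma)}$ and $n\varepsilon^2\to\infty$. There is an $(\varepsilon,0)$-DP estimator $\check\alpha$ such that, after its sign is aligned with $\alpha_0$,*
$$\check\alpha-\alpha_0=\bar A^+\frac1N\sum_{j,i}e_{ji}S_{ji}+o_{\mathbb P}(N^{-1/2}) \tag{3.2}$$
*uniformly over $\mathcal P$. In particular, if $\bar A\to A$ and $\bar\Sigma\to\Sigma$, then $\sqrt N(\check\alpha-\alpha_0)\to\mathcal N(0,A^+\Sigma A^+)$.*

The estimator, constructed in Appendix A.5, adds a one-step correction to Algorithm 1. For identical machines, $A^+\Sigma A^+$ is the covariance in Theorem 4 of WZL, written without coordinates. Thus, above the thresholds of Corollary 1, neither privacy nor protection against heterogeneity has a first-order cost.

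## 4. Discussion

A common index can be learned from machines that are far too small to learn their own links. Four records give consistency, and $n\asymp N^{1/(2p+2q)}$ marks the transition to the full-sample rate. In contrast with likelihood models that have finite-dimensional incidental parameters, no bias correction can move this boundary.

Our results concern fixed dimension and known smoothness, and we have not studied numerical performance. The tuning sequence in Theorem 4 is obtained by a diagonal argument and is not explicit. We use several rounds of communication where WZL use one. The best one-round rate for heterogeneous machines, and the rate for rougher designs with $q<p$, are not determined here.

## Appendix: Proofs

### A.1 Proof of Theorem 1

It suffices to take $n=3$. Independently for each machine, draw independent uniform signs $\sigma_1,\dots,\sigma_5$. Set
$$\beta=\frac{\sigma_1}8,\qquad\lambda=\frac{\sigma_1+\sigma_2}8,\qquad\zeta=\frac{\sigma_3+\sigma_4}8,$$
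and let $\nu=\sigma_5\sqrt3/4$ if $\zeta=0$ and $\nu=\sigma_5/4$ otherwise. Let the index be the first coordinate vector, let $Y\in\{-1,1\}$, and take
$$g(x)=\frac{(1+\lambda x_1)(1+\zeta x_2)}{\mathrm{vol}(\mathbb B)},\qquad f(t)=\nu\,\frac{1+\beta t}{1+\lambda t}.$$
We have $|f|<1$ and $|f'|\ge1/50$, so (A1)–(A3) hold. Relative to the uniform law on $\mathbb B\times\{-1,1\}$, one record has density
$$(1+\zeta x_2)\{1+\lambda x_1+y\nu(1+\beta x_1)\}.$$

Multiply three such factors and average over the signs. Terms that are odd in $\nu$, in $\zeta$, or in $(\beta,\lambda)$ vanish. The pairs $(\beta,\lambda)$ and $(\zeta,\nu)$ are independent, and
$$E\lambda^2=E\zeta^2=\tfrac1{32},\qquad E\beta^2=E\beta\lambda=\tfrac1{64},\qquad E\nu^2=\tfrac18,\qquad E\nu^2\zeta^2=\tfrac18\cdot\tfrac1{64}.$$
With $B_k=\sum_{i<i'}x_{ik}x_{i'k}$, the joint density of the three records is therefore
$$\Big(1+\frac{B_1}{32}\Big)\Big(1+\frac{B_2}{32}\Big)+\frac18\Big(1+\frac{B_1}{64}\Big)\Big(1+\frac{B_2}{64}\Big)\sum_{i<i'}y_iy_{i'} .$$
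This is invariant under exchanging the first two covariates. The exchanged construction has the second coordinate vector as its index and gives the same law for all the data. The two indices are at distance $\sqrt2$, so the two Bayes risks sum to at least one. ∎

### A.2 Proof of Lemma 1

(i) Write $\Psi$ as one integral over $t$. The integrand has norm at most $CK^2\|w\|_\infty/(mh)^2$ and vanishes outside a set of measure $2mh$. Replacing a record alters it on a set of measure at most $4h$.

(ii) Replacing record $i$ by an independent copy changes $\Psi$ only if the old or new $U_i$ lies within $2h$ of another $U_{i'}$. This has probability at most $Cmh$. By (i) and the Efron–Stein inequality, the variance is at most $Cm\cdot mh\cdot\|w\|_\infty^2/(m^2h)^2$.

(iii) Write $F_h=\phi_h*F$. We first show that, for functions on $\mathbb R$ supported in $[-1,1]$,
$$\Big|\int(F_h-F)B\Big|=\Big|\int F(B_h-B)\Big|\le C\|F\|_{(p)}\|B\|_{(q)}h^\gamma. \tag{A.1}$$
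Apply Plancherel's identity to an increment of length $2^{-k}$ of the highest derivative. This shows that, on $2^k\le|\xi|<2^{k+1}$ with $k\ge0$, the Fourier transforms of $F$ and $B$ have $L_2$ norms at most $C\|F\|_{(p)}2^{-kp}$ and $C\|B\|_{(q)}2^{-kq}$. Also, $|\hat\phi(h\xi)-1|\le C\min(1,|h\xi|^{\gamma+1})$. Now (A.1) follows from the Cauchy–Schwarz inequality on each band, because
$$h^{\gamma+1}+\sum_{k\ge0}\min\{1,(2^kh)^{\gamma+1}\}2^{-k\gamma}\le Ch^\gamma.$$

Conditioning on the two records in a pair gives
$$E\Psi=\frac12\int w\omega\iint(x-x')\{\mu(x)-\mu(x')\}\phi_h(a^\top x-t)\phi_h(a^\top x'-t)\bar g(x)\bar g(x')\,dx\,dx'\,dt. \tag{A.2}$$
Only $|t|\le R_\chi+h$ contributes. The density of $a^\top X$ is
$$(1-t^2)^{(d-1)/2}\int_{z\perp a,\,\|z\|\le1}g\big(ta+\sqrt{1-t^2}\,z\big)\,dz,$$
so $\|m\pi\|_{(q)}\le C\lambda$ on $|t|\le(1+R_\chi)/2$. The $l$-th derivative of $x\mapsto P\{\mathrm{Bin}(m-2,x/m)\le K-2\}$ is at most $2^l$ in absolute value. Hence $\|\omega\|_{(q)}\le C$ on that interval. After multiplication by a smooth cutoff, which does not change (A.2), we may regard $w\omega$ as supported in $[-1,1]$ with $\|w\omega\|_{(q)}\le C\|w\|_{(q)}$ on $\mathbb R$.

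Split $\mu(x)$ into $f(a^\top x)$ and a remainder. Let $G(t)=\int_{a^\top x=t}\bar g(x)$ and $\Gamma(t)=\int_{a^\top x=t}x\bar g(x)$. Both have bounded Hölder norms of order $q$. The first part of $\mu$ contributes
$$\int w\omega\{(\Gamma f)_hG_h-(Gf)_h\Gamma_h\}\,dt .$$
Each product has the form $F_hB_h$, where $F$ has order $p$, $B$ has order $q$, and $FB=\Gamma fG$ in both cases. Expand
$$F_hB_h-FB=(F_h-F)B+F(B_h-B)+(F_h-F)(B_h-B).$$
Since $w\omega B$ has order $q$ and $w\omega F$ has order $p$, (A.1) bounds the integrals of the first two terms against $w\omega$. The last term is uniformly $O(h^{p}h^{q})$. Thus the first part contributes $O(\|w\|_{(q)}h^\gamma)$.

For $|a^\top x-t|\le h$, the remainder satisfies
$$\mu(x)-f(a^\top x)=f'(t)v^\top x+O\{\|v\|(\|v\|+h)\}.$$
Insert this in (A.2). Since $\bar g$ is Lipschitz, the resulting smoothed version of $Q(t)$ equals $Q(t)+O(h)$. This proves (iii). ∎

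### A.3 Proof of Theorem 2

Under (A3′), the truncated response has link $\Upsilon\circ f_j$, where $\Upsilon(u)=E\Pi_1(u+e)$ is smooth with $\Upsilon'>0$. So (A1)–(A3) hold with a larger $L$, and it suffices to treat that case. Since $\max(s,n)\ge\sqrt N$ and $T=O(\log N)$, all $s_l\ge1$ and $n_l\ge4$ once $N$ exceeds a constant. For bounded $N$, or for $r\ge1$, the risk bound is trivial.

*Privacy.* Each record enters at most one message, which is $(\varepsilon,0)$-DP given the earlier messages. The transcript is therefore $(\varepsilon,0)$-DP. The sensitivity in round 0 is at most $C_b/n_0$. In later rounds, a record used for $\hat w$ changes it by at most $C_b/m$ in supremum norm. By linearity in $w$ and Lemma 1(i), the sensitivity with respect to any record is at most $C_b/(m^2h)$.

*Initialization.* The scalar in (2.3) is at least $c$ for every machine. By Chebyshev's inequality, the server's matrix is within $b$ of its mean, except with probability at most
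$$C_b\{(sn)^{-1}+(sn^2\varepsilon^2)^{-1}\}\le C_br^2.$$
Outside that event, the Davis–Kahan theorem puts the leading eigenvector within $Cb\le\sqrt b$ of $\pm\alpha_0$, for small $b$. The class is invariant under reflecting the index and the links. We may thus assume that $\alpha_0=\alpha(\tau_0)$ with $\|\tau_0\|\le\sqrt b$.

*One step.* Condition on the rounds before $l$. Put $u=\tau_0-\tau^{(l-1)}$ and $r_l=r(s_l,n_l,\varepsilon)$. Then $v=\alpha_0-a=(v_1,u^\top)^\top$ satisfies $|v_1|\le2\sqrt b\|u\|$ and $\|v\|\le C\sqrt b$. Checking the two possible values of $h$ gives
$$h^{2\gamma}+\frac1{s_lm^2h}+\frac1{s_lm^4h^2\varepsilon^2}\le C_br_l^2. \tag{A.3}$$

On each machine, $\|\hat w\|_{(q)}\le C_b$. By (2.2), $\bar w=E\hat w$ satisfies
$$\bar w(t)=\bar g(ta)^2f'(t)+O(\sqrt b).$$
In particular $\|\bar w\|_\infty\le C$, with $C$ independent of $b$. For small $b$ we have $\omega\ge1-Cmh\ge1/2$. Moreover $Q\succeq0$ everywhere, while $Q(t)\succeq c(I-a^{\otimes2})$ and $\bar g(ta)\ge1/L$ for $|t|\le1/2$. Since $v^\top(I-a^{\otimes2})v=\|v\|^2(1-\|v\|^2/4)$, (A1) yields
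$$v^\top H(a,\bar w)v\ge(c-C\sqrt b)\|v\|^2,\qquad \|H(a,\bar w)\|\le C.$$
Independence and linearity give $E\Psi(a,\hat w)=E\Psi(a,\bar w)$. Lemma 1(iii), with $\lambda=1$, now shows that
$$u^\top E\bar Z_{-1}\ge(c-C\sqrt b)\|u\|^2-C_bh^\gamma\|u\|\ge c'\|u\|^2-C_br_l^2,$$
once $b$ is fixed small enough.

Apply Lemma 1(ii) and (iii) conditionally on the weights, and add the variance of the Laplace noise. With (A.3), this gives $E\|\bar Z\|^2\le C_b(\|u\|^2+r_l^2)$. Projection does not increase the distance to $\tau_0$. For a sufficiently small constant $\eta$, therefore,
$$E\|\tau^{(l)}-\tau_0\|^2\le(1-c'\eta)\|u\|^2+C_br_l^2 .$$

*Conclusion.* Every exponent of $s$ or $n$ in (3.1) is at most two in absolute value. Hence $r_l\le C\varrho_l^{-2}r\le C(T+1-l)^4r$. Taking $C_0=1/(c'\eta)$ and iterating,
$$E\|\tau^{(T)}-\tau_0\|^2\le N^{-1}+C_br^2\sum_{k\ge0}(1-c'\eta)^k(k+1)^8\le Cr^2.$$
Failure of the initialization adds at most $Cr^2$ to the risk. ∎

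### A.4 Proof of Theorem 3

Put $\alpha^\theta=(1,\theta,0,\dots,0)^\top/\sqrt{1+\theta^2}$. Call a function $\Phi$ of one machine's data a *private test* if $0\le\Phi\le1$ and $\Phi(D)\le e^\varepsilon\Phi(D')+\delta$ for adjacent $D,D'$. When $\varepsilon=\infty$, all statements about private tests are omitted.

**Lemma 2.** *Let $\Delta\le1$, and let $P_\theta$, $0\le\theta\le\Delta$, be a smooth family of mutually absolutely continuous laws for one machine's data. Suppose that $P_\theta$ is a mixture of laws allowed by the assumptions with index $\alpha^\theta$. Suppose also that the Fisher information is at most $B$, and that*
$$\Big|\frac{d}{d\theta}E_\theta\Phi\Big|\le B(\varepsilon E_\theta\Phi+\delta) \tag{A.4}$$
*for every private test $\Phi$. If $\Delta\le c\max\{(sB)^{-1/2},(\sqrt sB\varepsilon)^{-1}\}$, then the maximal risk is at least $c\Delta^2$.*

*Proof.* For $J\subset[s]=\{1,\dots,s\}$, let $\mathbb T_J$ be the law of the transcript when the machines in $J$ independently follow $P_\Delta$ and the others follow $P_0$. Let $\mathsf H$ be the Hellinger distance. Since $\operatorname{dist}(\alpha^0,\alpha^\Delta)\ge\Delta/2$, Le Cam's two-point bound reduces the claim to showing that $\mathsf H^2(\mathbb T_\emptyset,\mathbb T_{[s]})$ is at most a small constant.

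By data processing, this quantity is at most $s\mathsf H^2(P_0,P_\Delta)\le sB\Delta^2/4$. This settles the case $\Delta\le c(sB)^{-1/2}$.

In the other case, $x=B\varepsilon\Delta\le c/\sqrt s$. We use the following inequality (Jayram, 2009; Braverman et al., 2016, Lemma 2 of the arXiv version). For every protocol with independent inputs and an absolute constant $C$,
$$\mathsf H^2(\mathbb T_\emptyset,\mathbb T_{[s]})\le C\sum_{j=1}^s\mathsf H^2(\mathbb T_\emptyset,\mathbb T_{\{j\}}). \tag{A.5}$$
It rests only on the factorization $d\mathbb T_J/d\mathbb T_\emptyset=\prod_{j\in J}d\mathbb T_{\{j\}}/d\mathbb T_\emptyset$. This factorization also holds for real-valued messages, because the machines' data remain independent given the transcript.

The probability of a transcript event, given the data of machine $j$, is a private test. By (A.4) and Grönwall's inequality,
$$\mathbb T_{\{j\}}(S)\le e^x\mathbb T_\emptyset(S)+(e^x-1)\delta/\varepsilon,$$
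and the same holds with the two laws exchanged. For $y\ge y'\ge0$,
$$(\sqrt y-\sqrt{y'})^2\le2(y-e^xy')_++2(e^{x/2}-1)^2y' .$$
Integrating gives $\mathsf H^2(\mathbb T_\emptyset,\mathbb T_{\{j\}})\le C(x^2+x\delta/\varepsilon)$. Because $\delta\le\varepsilon/\sqrt s$, the right side of (A.5) is at most $C(sx^2+\sqrt s\,x)$, which is small. ∎

We now construct two families. The second uses correlated perturbations, as in Robins et al. (2009), and a decomposition into clusters of nearby points, as in Shen et al. (2020). The use of group privacy is in the spirit of Karwa and Vadhan (2018).

Write $u=x_1$, $z=x_2$ and $t=u+\theta z$. Under (A3), let $\ell(y,\mu)=1+y\mu$ be the response density relative to the uniform law on $\{-1,1\}$. Under (A3′), let $\ell(y,\mu)=e^{y\mu-\mu^2/2}$, relative to $\mathcal N(0,1)$. Primes on $\ell$ denote derivatives in $\mu$, and dots denote derivatives in $\theta$. For $|\mu|\le1/2$, each of $\ell$, $1/\ell$, $|\ell'|$ and $|\ell''|$ is at most $\Lambda(y)=Ce^{|y|}$. All densities below are relative to the product of the reference response law and the uniform law on $\mathbb B$.

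If a private test $\Phi$ is evaluated at two datasets that differ in $k$ records, group privacy and $\varepsilon\le1$ give
$$|\Phi(D)-\Phi(D')|\le C^k\{\varepsilon\Phi(D')+\delta\},\qquad \varepsilon\Phi(D')+\delta\le C^k\{\varepsilon\Phi(D)+\delta\}. \tag{A.6}$$

*Step 1: the first two terms.* Let the records be i.i.d. with density $\ell(y,t/4)$. The Fisher information is at most $Cn$. In $dE_\theta\Phi/d\theta$, the score of record $i$ is centered. We may therefore subtract from $\Phi$ its value with record $i$ replaced by a fixed record. Then (A.6) gives (A.4) with $B=Cn$. Lemma 2 yields the first two terms of (3.1), truncated at one.

*Step 2: a family that single records barely detect.* Let $nh\le c_1$, with $c_1$ small. Choose a smooth $\psi$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\psi(\cdot-k)^2=1$. For independent uniform signs $\sigma_k$, put
$$W(u)=\sum_k\sigma_k\psi(u/h-k),\qquad\rho=c_0h^p,\qquad F(t)=t/4-\rho W(t).$$
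For $0\le\theta\le\Delta\le c_0^2h^\gamma$, let the records be i.i.d. given $\sigma$, with density
$$p_{\theta,\sigma}(x,y)=\Big\{1+\frac{\theta}{4\rho}zW(u)\Big\}\ell\big(y,F(u+\theta z)\big).$$
The index is $\alpha^\theta$ and the link is $F(\sqrt{1+\theta^2}\,\cdot)$. Since $\theta/\rho\le c_0h^q\le\rho$, (A1) and (A2) hold for small $c_0$. By symmetry in $z$, the law of $u$ does not depend on $\theta$ or $\sigma$. Let $P_\theta$ be the mixture over $\sigma$. For $I\subset[n]$, let $p_I=E_\sigma\prod_{i\in I}p_{\theta,\sigma}(x_i,y_i)$ be its marginal density.

With $\zeta_1=h$ and $\zeta_k=1$ for $k\ge2$, we claim that
$$1/p_I\le\prod_{i\in I}C\Lambda(y_i),\qquad|\dot p_I|\le\zeta_{|I|}\prod_{i\in I}C\Lambda(y_i). \tag{A.7}$$
The first bound is immediate. For the second, note that
$$\dot p_{\theta,\sigma}=\frac{z}{4\rho}W(u)\ell(y,F(t))+\Big\{1+\frac\theta{4\rho}zW(u)\Big\}zF'(t)\ell'(y,F(t)). \tag{A.8}$$
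The second term is $O(\Lambda)$. Both $p_{\theta,\sigma}$ and $\ell(y,F(t))$ differ from the nonrandom $\ell(y,t/4)$ by $O(\rho\Lambda)$. Since $E_\sigma W(u)=0$, the factor $1/\rho$ cancels when the product rule is averaged over $\sigma$. This proves (A.7) for $|I|\ge2$.

For one record, use $E_\sigma W(u)W(t)=1+O(\theta/h)$. A Taylor expansion of $\ell$ shows that the two terms of (A.8) have means
$$-\frac z4\ell'(y,t/4)+O\{(\rho+\theta/h)\Lambda\}\qquad\text{and}\qquad\frac z4\ell'(y,t/4)+O(\rho\Lambda/h).$$
Their sum is $O(h^{p-1}\Lambda)=O(h\Lambda)$, which completes the proof of (A.7).

*Step 3: clusters.* Join $i$ and $i'$ when $|u_i-u_{i'}|<4h$. Since $\theta\le h$, different connected components involve disjoint sets of signs. Hence $p_{[n]}$ is the product of the $p_I$ over the components. By Cayley's formula, a fixed set of $k$ records is connected with probability at most $k^{k-2}(Ch)^{k-1}$. For any fixed $C_1$, and $c_1$ small enough,
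$$\sum_{I\ne\emptyset}\zeta_{|I|}C_1^{|I|}P(I\text{ connected})\le C_1nh+\sum_{k\ge2}\frac{(C_1n)^k}{k!}k^{k-2}(Ch)^{k-1}\le Cn^2h. \tag{A.9}$$
Given $u_1,\dots,u_n$, the components are independent and their scores $\dot p_I/p_I$ are centered. Since $\Lambda^3$ is integrable, (A.7) and (A.9) bound the Fisher information by $Cn^2h$.

For a private test,
$$\frac d{d\theta}E_\theta\Phi=\sum_{I\ne\emptyset}\int1\{I\text{ is a component}\}\,\Phi\,\dot p_I\,p_{I^c}.$$
Let $\Phi_I$ be $\Phi$ with the records in $I$ replaced by a fixed record. The indicator depends only on $u_1,\dots,u_n$, and given these, $\dot p_I$ integrates to zero. We may therefore replace $\Phi$ by $\Phi-\Phi_I$.

Now take absolute values, apply (A.6) and (A.7), and enlarge the event to "$I$ is connected". The integral then factorizes over $I$ and $I^c$. The term for $I$ is at most
$$\zeta_{|I|}C^{|I|}P(I\text{ connected})\,(\varepsilon E_\theta\Phi_I+\delta).$$
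The second part of (A.6), together with (A.9), proves (A.4) with $B=Cn^2h$.

*Step 4: the last two terms.* Let
$$h_*=\max\{(sn^2)^{-1/(2\gamma+1)},\ (sn^4\varepsilon^2)^{-1/(2\gamma+2)}\}.$$
The last two terms of (3.1) sum to at most $2h_*^\gamma$, and
$$h_*^\gamma\le\max\{(sn^2h_*)^{-1/2},\ (\sqrt s\,n^2h_*\varepsilon)^{-1}\}.$$
If $h_*>1/n$, the right side is bounded by the first two terms of (3.1), and Step 1 suffices. Otherwise, apply Lemma 2 with $h=c_1h_*$ and $\Delta=c_2h^\gamma$, for a small constant $c_2$. ∎

### A.5 Proof of Theorem 4

Fix a small $\iota\in(0,1/4)$. We write $o_\iota(1)$ for a deterministic bound that tends to zero with $\iota$. Stochastic orders refer to $N\to\infty$ with $\iota$ fixed. All bounds are uniform over $\mathcal P$ and $j$. Split each machine's records into three parts, of sizes $\lfloor\iota n\rfloor$, $\lfloor\iota n\rfloor$ and $m=n-2\lfloor\iota n\rfloor$.

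*Preliminary estimates.* Algorithm 1 on the first parts gives a unit vector $a$. After aligning signs, $v=\alpha_0-a=O_{\mathbb P}(N^{-1/2})$.

The pairs $(g,\mu)$ allowed by the assumptions, with $\mu(x)=f(\alpha^\top x)$, form a compact subset of $C(\mathbb B)\times C^1(\mathbb B)$. The monomial moments $\int x^kg$ and $\int x^kg\mu$ are continuous on this set and separate its points. Enumerate these moments. From its second part, each machine releases the privatized vector of the first $\lfloor\log n\rfloor$ empirical moments. Their maximal error is $o_{\mathbb P}(1)$.

Let $(\hat g_j,\hat\mu_j)$ be an element of the compact set that minimizes the maximal discrepancy from the released moments. By compactness, any two elements at a given positive distance are uniformly separated by finitely many moments. Hence $(\hat g_j,\hat\mu_j)$ is uniformly consistent. So is $\hat f_j'(t)=a^\top\nabla\hat\mu_j(ta)$, in supremum norm.

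*The estimator.* Take $\chi=1$ on $\|x\|\le1-\iota$ and $h=\iota^{-3}/m$. The cap $K=K(\iota)$ is chosen below. Let $G_j,\Gamma_j$ be as in Appendix A.2, and let $\hat G_j$ be computed from $\hat g_j$. The function $\hat f_j'/(\hat G_j+\iota)$ has Lipschitz constant at most $C_\iota$. Let $w_j$ be a Bernstein polynomial, of degree depending only on $\iota$, that approximates it within $\iota$ on $[-1,1]$. Then $\|w_j\|_\infty\le C/\iota$ and $\|w_j\|_{(q)}\le C_\iota$.

Machine $j$ computes $\Psi_j=\Psi(a,w_j)$ from its third part and sends the privatized result. Let $\bar Z$ be the average of these messages. Let $\bar H$ be the average of the matrices $H(a,w_j)$, and let $\hat H$ be the same average computed from $(\hat f_j',\hat g_j)$. Define
$$\check\alpha=\frac{a+\hat H^+\bar Z}{\|a+\hat H^+\bar Z\|}.$$
Each record is used once, so the protocol is $(\varepsilon,0)$-DP. By Lemma 1(i), the average noise is $O_{\mathbb P}\{(\sqrt s\,n\varepsilon)^{-1}\}=o_{\mathbb P}(N^{-1/2})$. The summands of $\hat H-\bar H$ are bounded and uniformly $o_{\mathbb P}(1)$, so $\hat H-\bar H=o_{\mathbb P}(1)$.

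*Mean.* From now on, expectations are conditional on the first two parts and their messages. Lemma 1(iii) and $n^{-\gamma}=o(N^{-1/2})$ give
$$E\bar Z=\bar Hv+o_{\mathbb P}(N^{-1/2}). \tag{A.10}$$

*Fluctuation.* Let $\Psi_j^\infty$ be (2.4) without the cap. Deleting a record, with the normalization kept fixed, changes $\Psi_j^\infty-\Psi_j$ by at most
$$C_\iota m^{-1}(1+k)^21\{k\ge K\}.$$
Here $k$ counts the other records whose index is within $2h$ of it, and $C_\iota$ does not depend on $K$. Given that record, $k$ is binomial with mean at most $C\iota^{-3}$. By the Efron–Stein inequality, we can choose $K$ so that the variance of $\Psi_j^\infty-\Psi_j$ is at most $\iota/m$. We also take $K$ large enough that $\omega\ge1-\iota$.

The statistic $\Psi_j^\infty$ is a U-statistic. The degenerate part of its Hoeffding decomposition has variance at most $C\|w_j\|_\infty^2/(m^2h)\le C\iota/m$. Its linear part is the centered sample mean of a function $\Xi_j$, obtained by integrating out the second record of a pair. Whenever the pair contributes, $Y-\mu(X')=e+O(h+\|v\|)$. Thus, with $U=a^\top X$,
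$$\Xi_j(X,Y)=\chi(X)\,e\,w_j(U)\{G_j(U)X-\Gamma_j(U)\}+O\{C_\iota(h+\|v\|)\}.$$
Up to $O(\iota)+o_{\mathbb P}(1)$ in supremum norm, this equals
$$\chi(X)\,e\,f_j'(U)\frac{G_j(U)X-\Gamma_j(U)}{G_j(U)+\iota},\qquad\text{evaluated at }a=\alpha_0. \tag{A.11}$$

Expression (A.11) is bounded independently of $\iota$, because $\|\Gamma_j\|\le G_j$. Fix $|t|<1$ and let $\iota\to0$. Uniformly under (A2), $G_j(t)$ tends to the density of the index, which is at least $c(1-t^2)^{(d-1)/2}$. Likewise, $\Gamma_j/G_j$ and $Q_j/G_j^2$ tend to the conditional mean and covariance of $X$ given the index. By bounded convergence, (A.11) is within $o_\iota(1)$ of $eS$ in $L_2$. The same limits give
$$\bar H=\bar A+o_\iota(1)+o_{\mathbb P}(1).$$

The machines are conditionally independent, so the variances of their centered remainders add. Also, the average of $e_{ji}S_{ji}$ over the third parts differs from the average over all records by at most $C\sqrt{\iota/N}$ in $L_2$. Together with (A.10), this yields
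$$\bar Z=\bar Hv+\frac1N\sum_{j,i}e_{ji}S_{ji}+N^{-1/2}R,$$
where $\lim_{\iota\to0}\limsup_N\sup_{\mathcal P}P(\|R\|>x)=0$ for every $x>0$.

*Conclusion.* The symmetric matrices $\hat H$ and $\bar H$ annihilate $a$ and are close to $\bar A$. For small $\iota$ they therefore have rank $d-1$ with probability tending to one, and
$$\hat H^+=\bar A^++o_\iota(1)+o_{\mathbb P}(1),\qquad\hat H^+\bar Hv=(I-a^{\otimes2})v+o_{\mathbb P}(N^{-1/2})=v+o_{\mathbb P}(N^{-1/2}).$$
The step $\hat H^+\bar Z$ is orthogonal to $a$, so normalization changes the estimator by $O_{\mathbb P}(N^{-1})$. Hence (3.2) holds with a remainder of the same type as $N^{-1/2}R$. All bounds are uniform over $\mathcal P$, so letting $\iota\to0$ sufficiently slowly with $N$ proves (3.2). The summands are independent, centered and bounded, and the normal limit follows from Lindeberg's theorem. ∎

## References

Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics 58*, 3–29.

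Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A 50*, 381–393.

Bonhomme, S., K. Jochmans, and M. Weidner (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC 2016*. arXiv:1506.07216.

Cai, T. T., A. Chakraborty, and S. Kpotufe (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

Cai, T. T., A. Chakraborty, and L. Vuursteen (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

Chen, J., J. Gao, and D. Li (2013). Estimation in single-index panel data models with heterogeneous link functions. *Econometric Reviews 32*(8), 928–955.

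Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. In *TCC 2006*, pp. 265–284.

Gu, J. and S. X. Chen (2023). Distributed statistical inference under heterogeneity. *Journal of Machine Learning Research 24*(387), 1–57.

Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX–RANDOM 2009*, pp. 562–573.

Karwa, V. and S. Vadhan (2018). Finite sample differentially private confidence intervals. In *ITCS 2018*.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Powell, J. L., J. H. Stock, and T. M. Stoker (1989). Semiparametric estimation of index coefficients. *Econometrica 57*, 1403–1430.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*, 1305–1321.

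Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics 48*, 3589–3618.

Wang, L., F. Zhang, and H. Liang (in press). Distributed learning of single-index model with differential privacy and massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0406.

Xia, Y., H. Tong, W. K. Li, and L.-X. Zhu (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society: Series B 64*, 363–410.

Xu, K., L. Zhu, and J. Fan (2022). Distributed sufficient dimension reduction for heterogeneous massive data. *Statistica Sinica 32*.
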